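# A SHORT PROOF OF THE $L^1$ IMPUTATION BOUND FOR TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernfield, Iosevich, Iosevich, Lyudovik, Mayeli, Nappo, Zhang, and Zhou bounded the error made when randomly missing values of $f:\mathbb Z_N\to\mathbb C$ are filled in by minimizing the $L^1$-norm of the Fourier transform. Their proof rests on an inequality of Bourgain and Talagrand. We prove both the bound and that inequality from scratch, using one greedy iteration and one union bound. The argument needs no chaining, symmetrization, decomposition into scales, or large deviation estimate. The resulting error bound holds pointwise, has smaller coefficients, and is valid for all signals on a single event.

## 1. Introduction

A time series of length $N$ is a function $f:\mathbb Z_N\to\mathbb C$ on the integers modulo $N$. Its Fourier transform is

$$\widehat f(m)=N^{-\frac12}\sum_{x\in\mathbb Z_N}f(x)e^{-2\pi ixm/N}.$$

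The norms $\|\cdot\|_q$ and $\|\cdot\|_{L^q(A)}$ are taken with respect to counting measure on $\mathbb Z_N$ and on $A$, respectively. Logarithms are natural.

When $f$ is known only outside a set $M\subset\mathbb Z_N$, one can fix $q\in\{1,2\}$ and a tolerance $\delta\ge0$, and estimate $f$ by

$$g\in\operatorname{argmin}_u\|\widehat u\|_1\quad\text{subject to}\quad\|u-f\|_{L^q(M^c)}\le\delta N^{-1}\|f\|_{L^q(M^c)}.\tag{1}$$

Our aim is a short and complete proof that $g$ is close to $f$ when $M$ is random and most of the mass of $\widehat f$ lies on a small set.

### 1.1. Previous Results

We use the terminology of [1].

**Definition 1.** A *generic* subset of $\mathbb Z_N$ is obtained by including the points independently, all with the same probability.

**Definition 2.** For $0\le\epsilon<N$, the function $\widehat f$ is *$\epsilon$-concentrated* on $S\subset\mathbb Z_N$ if $\|\widehat f\|_{L^1(S^c)}\le\frac{\epsilon}{N}\|\widehat f\|_1$.

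Bourgain showed that every set of $N$ characters has a subset of proportional size on whose span the $L^1$- and $L^2$-norms agree up to a factor $C(\log N\log\log N)^{1/2}$. Talagrand [10] published a proof by majorizing measures. Burstein, Iosevich, Mayeli, and Nathan drew the following statement from that proof.

**Theorem 1** ([5, 10]). *There are constants $\gamma_0\in(0,1)$ and $C_T>0$ such that, if $M$ is generic with $|M|\le\gamma_0N/\log N$, then with probability $1-o_N(1)$,*

$$\|a\|_2\le C_T(\log N\log\log N)^{\frac12}N^{-\frac12}\|\widehat a\|_1\quad\text{for all }a\text{ supported in }M.$$

The main theorem of [1] is deduced from Theorem 1. It is the case $q=1$ of the next statement. The case $q=2$ is its companion in the same paper.

**Theorem 2** ([1, Theorems 5 and 6]). *Let $M$ be a nonempty generic set with $|M|\le\gamma_0N/\log N$. Let $\widehat f$ be $\epsilon$-concentrated on a set $S$ with*

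$$|S|<\frac{1}{16C_T^2}\frac{N}{\log N\log\log N},\tag{2}$$

*and let $g$ be given by Equation (1). Then, with probability $1-o_N(1)$,*

$$\frac1{|M|}\sum_{x\in M}|f(x)-g(x)|\le\left(\frac{4\epsilon|S|}{N-\epsilon}+\left(4\left(\frac{|S|}{N}\right)^{\frac1q}+1\right)\delta\right)\frac{\|f\|_1}{N}.\tag{3}$$

The deduction follows the method of Logan and of Donoho and Stark [6]. Nearly all of the difficulty lies in Theorem 1.

**Remark 1.** The work closest to ours is that of Burstein, Iosevich, and Krause, who recently replaced majorizing measures by descent arguments in several problems of this type. They prove restricted isometry estimates in [3] and $L^1$–$L^2$ comparisons in [4]. Both proofs run an entropic descent through a hierarchy of thresholds, reconstruct approximate squares from the record of corrections, and finish by symmetrization.

The shortest route to Theorem 1 that we know in the literature goes through Lemma 2.1 of their paper [2], followed by absorption and Hölder's inequality. That lemma combines the smoothness of $L^r$, a descent through dyadic scales, an exponential tail bound at each scale, and a summation over the scales.

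### 1.2. Our Results

We need only one property of the missing set. Its name is borrowed from the study of thresholds; see [7].

**Definition 3.** Let $0<p<1$. A random set $M\subset\mathbb Z_N$ is *$p$-spread* if $\Pr(U\subset M)\le p^{|U|}$ for every $U\subset\mathbb Z_N$.

Our first result takes the place of Theorem 1.

**Theorem 3.** *Let $N\ge25$, let $M$ be $p$-spread, and put*

$$L=\left\lceil\frac{4\log N}{\log(1/p)}\right\rceil,\qquad K=\big(32L\log(64L)\big)^{\frac12}.$$

*Then, with probability at least $1-\frac1{N-1}$,*

$$\|a\|_2\le KN^{-\frac12}\|\widehat a\|_1\quad\text{for all }a\text{ supported in }M.\tag{4}$$

Our second result is deterministic, and it treats both values of $q$ together.

**Theorem 4.** *Suppose that $M$ satisfies Equation (4) for some $K\ge1$, and that $\widehat f$ is $\epsilon$-concentrated on a set $S$ with $|S|\le N/(36K^2)$. Then every $g$ given by Equation (1) satisfies*

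$$\|f-g\|_\infty\le\left(\frac{3\epsilon|S|}{N-\epsilon}+\delta\right)\frac{\|f\|_1}{N}.\tag{5}$$

For $p=1/\log N$ we have $K^2=O(\log N)$. As we check at the end of Section 2, this gives Theorems 1 and 2 for *every* fixed $\gamma_0\in(0,1)$ and $C_T>0$. Thus nothing depends on which constants are intended in [1].

**Remark 2.** The simplification comes from the following observation. Suppose that $a$ vanishes outside $M$ and that $\|a-u\|_\infty\le\eta$. If just one of the $k$ points where $|u|$ is largest lies outside $M$, then $|a|\le2\eta$ away from those $k$ points. It is therefore enough to know that $M$ contains no set from a fixed list. There is no need to estimate the energy of a function on a random set, as is done in [2, 3, 4]. Scales also become unnecessary, since the error after $t$ greedy steps directly bounds the $t$-th block of the decreasing rearrangement of $|a|$.

**Remark 3.** The other ingredients are known. Paying for all corrections with one potential, and then counting the possible lists of corrections, is the method of [2]. The entropic potential and its bound in terms of $\|a\|_2$ appear in [3, 4]. Lee [9] had earlier used entropic descent for sparse approximation in Fourier analysis. Matching the step size to the current error is familiar from boosting [8]. The proof of Theorem 4 is a shortened form of the deduction in [1, 5]. No result of these papers is assumed below.

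We do not claim the size of $K$ as new. For $p=1/2$ it has the Bourgain–Talagrand order, and the gain from $\log(1/p)$ is already visible in the estimates of [2, 10].

## 2. Proofs of Theorems

We begin with the greedy approximation. The families in the following lemma do not depend on the function being approximated.

**Lemma 1.** *Let $N\ge25$. There are families $\mathcal U_0=\{0\},\mathcal U_1,\dots,\mathcal U_{N-1}$ of functions on $\mathbb Z_N$, with $|\mathcal U_t|\le N^{3t}$, that have the following property. Whenever*

$$\sum_{m\in\mathbb Z_N}\big(|\operatorname{Re}\widehat a(m)|+|\operatorname{Im}\widehat a(m)|\big)=N^{\frac12},\tag{6}$$

*one can choose $u_t\in\mathcal U_t$ so that*

$$\sum_{t=0}^{N-1}\|a-u_t\|_\infty^2\le2\log\big(4e\|a\|_2^2\big).$$

*Proof.* Let $\phi$ range over the $4N$ functions $x\mapsto i^ke^{2\pi ixm/N}$, where $0\le k\le3$ and $m\in\mathbb Z_N$. Split $\operatorname{Re}\widehat a$ and $\operatorname{Im}\widehat a$ into positive and negative parts. Fourier inversion, Equation (6), and Parseval's identity give weights $\nu_\phi\ge0$ with

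$$a=\sum_\phi\nu_\phi\phi,\qquad\sum_\phi\nu_\phi=1,\qquad\sum_\phi\nu_\phi^2=\frac{\|a\|_2^2}{N}.$$

Write $\langle u,v\rangle=\operatorname{Re}\sum_xu(x)\overline{v(x)}$. For $v:\mathbb Z_N\to\mathbb C$, define a function $W_v$ and a potential $G(v)$ by

$$W_v=\frac{\sum_\phi e^{\langle\phi,v\rangle}\phi}{\sum_\phi e^{\langle\phi,v\rangle}},\qquad G(v)=\log\Big(\frac1{4N}\sum_\phi e^{\langle\phi-a,v\rangle}\Big).$$

Then $W_0=0$ and $G(0)=0$, and $W_v$ does not depend on $a$. Two applications of Jensen's inequality show that

$$G(v)\ge\sum_{\nu_\phi>0}\nu_\phi\log\frac{e^{\langle\phi-a,v\rangle}}{4N\nu_\phi}=-\sum_{\nu_\phi>0}\nu_\phi\log(4N\nu_\phi)\ge-\log\big(4\|a\|_2^2\big).\tag{7}$$

Next fix $x\in\mathbb Z_N$ and $c\in\mathbb C$, and put $d=a(x)-W_v(x)$. The real function $\theta\mapsto G(v+\theta c1_{\{x\}})$ has derivative $-\operatorname{Re}(d\bar c)$ at $0$. Its second derivative at any point is the variance of $\operatorname{Re}(\phi(x)\bar c)$ under a probability distribution on the functions $\phi$, and so is at most $|c|^2$. By Taylor's theorem,

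$$2G(v)-2G(v+c1_{\{x\}})\ge2\operatorname{Re}(d\bar c)-|c|^2=|d|^2-|c-d|^2.\tag{8}$$

Let $\Gamma$ consist of the points of $N^{-1/2}(\mathbb Z+i\mathbb Z)$ whose real and imaginary parts lie in $[-2,2]$. Then $|\Gamma|\le(4\sqrt N+1)^2\le N^2$. Let $\mathcal U_t$ consist of all $W_v$ for which $v$ is a sum of $t$ terms $c1_{\{x\}}$ with $c\in\Gamma$ and $x\in\mathbb Z_N$. Thus $|\mathcal U_t|\le N^{3t}$.

Start from $v_0=0$. Given $v_t$, put $u_t=W_{v_t}$, and choose $x$ at which $d=a(x)-u_t(x)$ has the largest modulus. Both $a$ and $u_t$ are averages of unimodular functions, so $|d|\le2$. Hence some $c\in\Gamma$ satisfies $|c-d|^2\le2/N$. Set $v_{t+1}=v_t+c1_{\{x\}}$. Equation (8) gives

$$\|a-u_t\|_\infty^2\le2G(v_t)-2G(v_{t+1})+\frac2N.$$

Summing over $0\le t<N$ and applying Equation (7) to $v_N$ completes the proof. $\square$

*Proof of Theorem 3.* For each $t$ with $0<Lt<N$ and each $u\in\mathcal U_t$, fix a set $U(t,u)$ of $Lt$ points at which $|u|$ is largest. The probability that $M$ contains at least one of these sets is at most

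$$\sum_{t\ge1}N^{3t}p^{Lt}\le\sum_{t\ge1}N^{-t}=\frac1{N-1}.$$

Suppose that $M$ contains none of them, and let $a\ne0$ be supported in $M$. Rescale $a$ so that Equation (6) holds, take $u_t$ from Lemma 1, and put $\eta_t=\|a-u_t\|_\infty$. List the values of $|a|$ as $a_0^*\ge\dots\ge a_{N-1}^*$. We claim that

$$a_{Lt}^*\le2\eta_t\qquad\text{whenever }0\le Lt<N.\tag{9}$$

For $t=0$ this holds because $u_0=0$. For $t\ge1$, pick $y\in U(t,u_t)\setminus M$. Since $a(y)=0$, every $x\notin U(t,u_t)$ satisfies

$$|a(x)|\le|u_t(x)|+\eta_t\le|u_t(y)|+\eta_t\le2\eta_t.$$

Thus at most $Lt$ values of $|a|$ exceed $2\eta_t$, which proves the claim.

Group the numbers $a_j^*$ into consecutive blocks of length $L$, the last possibly shorter. Equation (9) and Lemma 1 give

$$\|a\|_2^2\le4L\sum_{t=0}^{N-1}\eta_t^2\le8L\log\big(4e\|a\|_2^2\big)\le8L\log(64L)+\frac12\|a\|_2^2.$$

The last step uses $\log(ez)\le z$ with $z=\|a\|_2^2/(16L)$. Hence $\|a\|_2^2\le K^2/2$. Equation (6) implies $N^{-1}\|\widehat a\|_1^2\ge1/2$, and Equation (4) follows. $\square$

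*Proof of Theorem 4.* Put $h=f-g$, $b=1_{M^c}h$, and $\tau=\|\widehat f\|_{L^1(S^c)}$. The function $f$ satisfies the constraint in Equation (1), so $\|\widehat g\|_1\le\|\widehat f\|_1$. We also have $|\widehat g|\ge|\widehat f|-|\widehat h|$ on $S$ and $|\widehat g|\ge|\widehat h|-|\widehat f|$ on $S^c$. Summing these inequalities yields

$$\|\widehat h\|_1\le2\tau+2\|\widehat h\|_{L^1(S)}.$$

Apply Equation (4) to $h-b$, which is supported in $M$. Since $|S|^{1/2}\le N^{1/2}/(6K)$ and $\|\widehat b\|_1\le N^{1/2}\|b\|_2$, we get

$$\begin{aligned}\|\widehat h\|_{L^1(S)}&\le|S|^{\frac12}\big(\|h-b\|_2+\|b\|_2\big)\\&\le\tfrac16\|\widehat h-\widehat b\|_1+\tfrac16N^{\frac12}\|b\|_2\le\tfrac16\|\widehat h\|_1+\tfrac13N^{\frac12}\|b\|_2.\end{aligned}$$

The last two displays give $\|\widehat h\|_1\le3\tau+N^{1/2}\|b\|_2$. By Fourier inversion,

$$\|h\|_\infty\le3N^{-\frac12}\tau+\|b\|_2.$$

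Finally, the concentration hypothesis and the constraint in Equation (1) give, respectively,

$$(N-\epsilon)\tau\le\epsilon\|\widehat f\|_{L^1(S)}\le\epsilon|S|N^{-\frac12}\|f\|_1,\qquad\|b\|_2\le\|b\|_q\le\delta N^{-1}\|f\|_1.$$

Substituting these bounds proves Equation (5). $\square$

*Proof of Theorems 1 and 2.* Fix any $\gamma_0\in(0,1)$ and $C_T>0$. Let $N\ge25$ and $p=1/\log N$. A generic set conditioned on $|M|=k$ is a uniformly chosen $k$-element set. If $|U|\le k\le pN$, then

$$\Pr\big(U\subset M\ \big|\ |M|=k\big)=\prod_{j=0}^{|U|-1}\frac{k-j}{N-j}\le p^{|U|},$$

and this probability is zero if $|U|>k$. Averaging over $k$ shows that a generic set conditioned on the stated size restrictions is $p$-spread. If the restriction is read instead as a bound on the expected size, then $M$ is $p$-spread by independence.

In either case Theorem 3 applies, with $L=\lceil4\log N/\log\log N\rceil$ and $K^2=(128+o(1))\log N$. For all sufficiently large $N$, therefore,

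$$36K^2\le16C_T^2\log N\log\log N.$$

Equation (4) now gives Theorem 1. Moreover, Equation (2) implies $|S|\le N/(36K^2)$, so Theorem 4 applies, and Equation (5) implies Equation (3). The exceptional event has probability at most $1/(N-1)$ and does not depend on $f$, $S$, $\epsilon$, $\delta$, $q$, or the choice of minimizer. $\square$

## References

[1] O. Bernfield, A. Iosevich, J. Iosevich, S. Lyudovik, A. Mayeli, A. Nappo, M. Zhang, and S. Zhou, Talagrand inequality and time series imputation, 2026.

[2] W. Burstein, A. Iosevich, and B. Krause, Bourgain's $\Lambda(p)$ selection theorem: a greedy proof with polynomial failure bounds, preprint, arXiv:2609.12566, 2026.

[3] W. Burstein, A. Iosevich, and B. Krause, Fourier ratio and restricted isometry via entropic descent, preprint, arXiv:2609.22568, 2026.

[4] W. Burstein, A. Iosevich, and B. Krause, A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems, preprint, arXiv:2610.39025, 2026.

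[5] W. Burstein, A. Iosevich, A. Mayeli, and H. Nathan, Fourier minimization and imputation of time series, preprint, arXiv:2506.19226, 2025.

[6] D. L. Donoho and P. B. Stark, Uncertainty principles and signal recovery, *SIAM J. Appl. Math.* **49** (3) (1989), 906–931.

[7] K. Frankston, J. Kahn, B. Narayanan, and J. Park, Thresholds versus fractional expectation-thresholds, *Ann. of Math.* **194** (2) (2021), 475–495.

[8] Y. Freund and R. E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, *J. Comput. System Sci.* **55** (1) (1997), 119–139.

[9] J. R. Lee, Covering the large spectrum and generalized Riesz products, arXiv:1508.07109, 2015.

[10] M. Talagrand, Selecting a proportion of characters, *Israel J. Math.* **108** (1998), 173–191.
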